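# A Sharp Squared Log-Log Iteration Bound for One- and Two-Step Smoothing Newton Methods on a Class of Large Weighted Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two-step smoothing Newton method of Liu and Zhang is locally cubically convergent on each regular weighted complementarity problem with positive weights. We ask what remains of this rate uniformly in the dimension when some weights are small. We consider strongly monotone linear problems whose matrix is the identity plus a coupling bounded from normalized $\ell^q$ to $\ell^\infty$, $1\le q\le2$, and in which a fraction $O(t^\alpha)$ of the indices lies within $t$ of degeneracy. With unit steps and $p\in\{1,2\}$ linear solves per Jacobian, we prove that
$$(1+o(1))\,\frac{(\ln\ln(1/\tau))^2}{2\ln(p+1)\,\ln(1+\alpha/q)}$$
iterations give accuracy $\tau$, from a neighborhood whose radius is independent of the dimension. We also construct problems of this kind that need this many iterations. Uniform convergence is therefore faster than linear, but its worst-case R-order is one. For Newton's method without smoothing, the same law holds on a random problem with rank-one coupling.

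**Keywords:** weighted complementarity problem; two-step smoothing Newton method; mesh independence; iteration complexity

**MSC:** 65K05; 90C33

## 1. Introduction

The weighted complementarity problem (WCP) of Potra [1] asks for $x,s\ge0$ and $y$ with $G(x,s,y)=0$ and $xs=w$, where $w\ge0$ is given and the product is componentwise. This paper concerns the linear case without free variables,
$$x\ge0,\quad s\ge0,\quad s=Ax+d,\quad xs=w,\qquad A\in R^{n\times n}. \tag{1}$$

Smoothing Newton methods for the WCP were developed in [2,3]. For smooth equations, a second linear solve with the same Jacobian raises the order of Newton's method from two to three [4,5]. Tang, Zhou and Zhang [6] and Liu and Zhang [7] used this device to obtain local cubic convergence for the WCP.

These theorems treat one problem at a time. In the experiments of [7], the weights are random numbers in $[0,1]$, and the average iteration count stays between 4 and 5.3 while $n$ grows from 1000 to 6000. Yet the smallest weight tends to zero as $n$ grows. The Lipschitz constant of the Jacobian near the solution is of order $1/\min_i(x_i^*+s_i^*)$, so the constants in the cubic estimate can blow up. *Does the method have an order of convergence that is uniform in the dimension?*

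The closest earlier work concerns mesh independence. For uniformly smooth equations, Newton's method keeps its quadratic rate under discretization [8]. For complementarity problems in function spaces, superlinear convergence is known for projection-type reformulations, and for other complementarity functions when a separate smoothing step is added [9,10]. Ulbrich [10] obtains an order above one from a growth condition on the nearly degenerate set. Hintermüller and Ulbrich [11] prove mesh independence of linear rates. Our hypotheses are modeled on these papers. We know of no sharp uniform rate for the unmodified Fischer–Burmeister iteration or its two-step version.

Under Assumption 1 below, put $\lambda=1+\alpha/q$ and
$$\Phi_p(X)=\frac{(\ln\ln X)^2}{2\ln(p+1)\ln\lambda}.$$
Here $p=1$ refers to Newton's method and $p=2$ to the two-step method. We prove the following.

- With unit steps and a start in a neighborhood of fixed radius, $(1+o(1))\Phi_p(\min\{n,1/\tau\})+O(\ln\ln(1/\tau))$ iterations give accuracy $\tau$ (Theorem 1).
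- The leading term is sharp for both methods (Theorem 2). For $p=2$, the lower bound also applies to the line search algorithm of [7], with $\varrho=2$, acceptance constant $c\ge3/4$ and a small initial smoothing parameter.
- On a random problem with rank-one coupling, Newton's method without smoothing, started at zero, needs $(1+o(1))\Phi_1(n)$ iterations in probability to reach accuracy $1/n$ (Theorem 3).

The square comes from a cascade. When the error is $E$, the indices with $x_i^*+s_i^*\approx E$ still have a relative error of order one. They need about $\log_{p+1}\ln(1/E)$ iterations to converge. Meanwhile they disturb the other indices by about $E^\lambda$, which restarts the process at that smaller scale.

Section 2 contains the assumptions and two basic lemmas. Section 3 analyzes one iteration, and Section 4 proves the upper and lower bounds. Section 5 treats the random example, and Section 6 concludes.

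## 2. Preliminaries

As in [7], we use the smoothed and weighted form of the Fischer–Burmeister function [12],
$$\theta_\varepsilon(x,s,w)=\sqrt{x^2+s^2+2w+2\varepsilon}-(x+s),$$
applied componentwise. For $z=(\varepsilon,x,s)$, put $M(z)=(\varepsilon,\ \theta_\varepsilon(x,s,w),\ Ax+d-s)$.

Norms on $R^n$ are normalized: $\|u\|_q=(n^{-1}\sum_i|u_i|^q)^{1/q}$. Thus $\|u\|_q\le\|u\|_2\le\|u\|_\infty$ for $q\le2$. The norm $\|M(z)\|$ is the ordinary Euclidean one.

**Assumption 1.** *We have $n\ge3$ and $w>0$. With $K=(A-I)/2$, there are constants $\sigma,\Lambda,\alpha,\Gamma>0$ and $q\in[1,2]$ such that:*

*(a) $u^TAu\ge\sigma u^Tu$ for all $u$;*

*(b) $\|Ku\|_\infty\le\Lambda\|u\|_q$ for all $u$;*

*(c) the solution $(x^*,s^*)$ of (1) and $r=(x^*+s^*)/2$ satisfy $\#\{i:r_i\le t\}\le n\Gamma t^\alpha$ for all $t>0$.*

The solution exists and is unique by (a). Condition (b) holds with $q=1$ if $|K_{ij}|\le\Lambda/n$, and with $q=2$ if the rows of $K$ have length at most $\Lambda/\sqrt n$. Since $r_i\ge\sqrt{w_i}$, condition (c) holds with $\alpha=2$ if the fraction of weights below $t$ is $O(t)$.

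The letter $C$ denotes positive constants depending only on $\sigma,\Lambda,q,\alpha,\Gamma$, and $\asymp$ means equality up to such constants. Throughout, $p\in\{1,2\}$ and $\nu=p+1$.

For $s=Ax+d$, introduce
$$u=x-x^*,\qquad v=\tfrac12(x+s),\qquad g=\tfrac12(s-x).$$
Then
$$g-g^*=Ku,\qquad v-r=u+Ku,\qquad r^2=(g^*)^2+w. \tag{2}$$
We omit the index $i$ in componentwise formulas. To each index attach the vectors
$$Z=(v,g,\sqrt w,\sqrt\varepsilon),\qquad Z^*=(r,g^*,\sqrt w,0)$$
in $R^4$, with Euclidean length $|\cdot|$, and write $\hat Z=Z/|Z|$. We have $|Z^*|=\sqrt2\,r$ and
$$\theta_\varepsilon=-\sqrt2\,F,\qquad F(x,\varepsilon)=\sqrt2\,v-|Z|.$$
With $a=v/|Z|$ and $b=g/|Z|$, the Jacobian of $F$ in $x$ is
$$J=\operatorname{diag}(\sqrt2-a)+\operatorname{diag}(\sqrt2-a-b)K. \tag{3}$$

**Lemma 1.** *Let Assumption 1(a),(b) hold and let $a_i^2+b_i^2\le1$ for all $i$. Then the matrix (3) is invertible, and $\|J^{-1}\|\le C$ in each of the norms $\|\cdot\|_q,\|\cdot\|_2,\|\cdot\|_\infty$. In these norms, $\|u\|\le C\|F(x,0)\|$.*

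**Proof of Lemma 1.** The vectors $\pi=(\sqrt2-a+b)/2$ and $\pi'=(\sqrt2-a-b)/2$ are nonnegative, and $J=\operatorname{diag}(\pi)+\operatorname{diag}(\pi')A$. Let $Jy=\rho$ and $y'=\rho/(\sqrt2-a)$. Then $\pi(y-y')+\pi'(Ay-y')=0$, so $(y-y')_i(Ay-y')_i\le0$ for every $i$. Summation gives
$$\sigma\|y\|_2^2\le(2+2\Lambda)\|y'\|_2\|y\|_2,$$
which proves invertibility and the bound in $\|\cdot\|_2$.

Next, $J(y-y')=-2\pi'Ky'$. Hence
$$\|y-y'\|_q\le\|y-y'\|_2\le C\|Ky'\|_\infty\le C\|\rho\|_q .$$
This gives the bound in $\|\cdot\|_q$, and then (3) gives $\|y\|_\infty\le C(\|\rho\|_\infty+\|Ky\|_\infty)\le C\|\rho\|_\infty$. Finally, $F(x,0)=\tilde Ju$, where the averaged Jacobian $\tilde J$ again has the form (3). □

If $g=g^*$ and $\varepsilon=0$, then $F=rf(v/r)$ with $f(t)=\sqrt2\,t-\sqrt{1+t^2}$. Thus all indices share one scalar model, up to the scale $r$. Its Newton and two-step maps are
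$$T_1(t)=t-\frac{f(t)}{f'(t)}=\frac1{\sqrt2\sqrt{1+t^2}-t},\qquad T_2(t)=T_1(t)-\frac{f(T_1(t))}{f'(t)}.$$

**Lemma 2.** *There are absolute constants $0<c_0\le1\le C_0$ and $j_0$ such that, with $\psi(y)=\min\{\frac34y,\ C_0\min\{1,y\}^\nu\}$, the following hold.*

*(a) $0<T_1\le1$, $\ T_2(t)>1$ for $t>1$, and $|f(T_p(t))|\le\frac23|f(t)|$.*

*(b) $c_0\min\{1,|t-1|\}^\nu\le|T_p(t)-1|\le\psi(|t-1|)$ for all real $t$.*

*(c) If $y_j\ge0$ and $y_{j+1}\le\frac87\psi(y_j)$, then $y_j\le\min\{1,y_0\}\exp(-\nu^{j-j_0})$ for $j\ge j_0$.*

**Proof of Lemma 2.** The function $f$ is strictly concave, with $f(1)=0$, $f'(1)=1/\sqrt2$ and $|f'-\sqrt2|<1$. Direct calculation gives $T_1=(1+f^2)^{-1/2}$ and
$$0\le-f(T_1)=\frac{\sqrt{2+f^2}-\sqrt2}{\sqrt{1+f^2}}\le\frac{|f|}{2\sqrt2}.$$

For $t<1$, concavity gives $t<T_1<T_2<1$. Also $T_1-t=|f|/f'\ge(1-t)/4$, and $|f(T_2)|\le|f(T_1)|$.

For $t>1$, concavity gives $T_1<1<T_2$. Moreover,
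$$1-T_1\le\sqrt2\,|f(T_1)|\le\frac{f(t)}2,\qquad T_2-1\le\frac{|f(T_1)|}{\sqrt2-1}\le0.86f(t).$$
Combine this with $f(t')\le(t'-1)/\sqrt2$ at $t'=t$ and at $t'=T_2$. We obtain (a) and $|T_p(t)-1|\le\frac34|t-1|$.

Near $t=1$ we have $T_1-1\sim-(t-1)^2/4$ and $T_2-1\sim(t-1)^3/8$. At $\pm\infty$, $T_1$ tends to $0$ and $T_2$ tends to $\sqrt2\pm1$. Since $T_p(t)\ne1$ for $t\ne1$, the rest of (b) follows by compactness.

For (c), put $C_1=\frac87C_0$. Then $y_1\le C_1$ and $y_{j+1}\le\frac67y_j$, so $C_1y_j\le e^{-1}$ after a bounded number of steps. From then on, use $C_1y_{j+1}\le(C_1y_j)^\nu$ and $y_{j+1}\le(C_1y_j)y_j$. □

## 3. The One- and Two-Step Newton Methods

**Algorithm 1.**

**Initial Step.** Fix $p\in\{1,2\}$, $\gamma\in(0,1)$, $\varepsilon_0\in[0,1)$ and $x^0$. Put $z^0=(\varepsilon_0,x^0,Ax^0+d)$ and $k=0$.

**Step 1.** Put $\varepsilon_{k+1}=\min\{\gamma,\varepsilon_k^2\}\varepsilon_k$. Solve $M'(z^k)\Delta z_1=-M(z^k)+(\varepsilon_{k+1},0,0)$, and put $\bar z^k=z^k+\Delta z_1$.

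**Step 2.** If $p=1$, put $z^{k+1}=\bar z^k$. If $p=2$, solve $M'(z^k)\Delta z_2=-M(\bar z^k)+(\varepsilon_{k+1},0,0)$, and put $z^{k+1}=\bar z^k+\Delta z_2$.

**Step 3.** Increase $k$ by one and return to Step 1.

**Remark 1.**

1. For $p=2$ this is the method of [7] with unit steps and with the exponent $\varrho=2$ used there for cubic convergence. The line search in [7] takes the unit step whenever $\|M(z^{k+1})\|\le c\|M(z^k)\|$, and the experiments there use $c=0.8$.
2. A positive diagonal part $D$ of $A$ can be normalized to $I$ by the scaling $(x,s)\mapsto(D^{1/2}x,D^{-1/2}s)$, which preserves $xs$. Algorithm 1 is not invariant under this scaling, and our results concern the scaled problem.

All iterates satisfy $s=Ax+d$. Within one iteration, plain letters refer to $z^k$, bars to $\bar z^k$, and plus signs to $z^{k+1}$. Put
$$\omega_k=\sqrt{\varepsilon_k},\qquad \phi=\frac{w+(\varepsilon_k+\varepsilon_{k+1})/2}{|Z|}.$$
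Then $\omega_{k+1}\le\omega_k^3$. Since $|Z|=av+bg+(w+\varepsilon_k)/|Z|$, the two linear systems read, index by index,
$$(\sqrt2-a)\bar v=b\bar g+\phi, \tag{4}$$
$$(\sqrt2-a)v^+=bg^++\phi+|\bar Z|-\sqrt2\,\bar v\qquad(p=2). \tag{5}$$
The deviation of an index from the scalar model in iteration $k$ is measured by
$$\Delta^k=|g-g^*|+|\bar g-g^*|+|g^+-g^*|+\omega_k .$$

**Lemma 3.** *There is an absolute constant $C_2$ such that, for every index,*
$$|\bar v-rT_1(v/r)|+|v^+-rT_p(v/r)|\le C_2\Delta^k .$$

**Proof of Lemma 3.** Replacing $g,\bar g,g^+$ by $g^*$ and both smoothing parameters by zero turns (4) and (5) into the scalar model. The vector $Z_0=(v,g^*,\sqrt w,0)$ has length at least $r$, so $|\hat Z-\hat Z_0|\le2\Delta^k/r$. Thus the replacement changes $a$, $b$ and $\sqrt w/|Z|$ by at most $2\Delta^k/r$.

In the model, these coefficients multiply $g^*$, $\sqrt w$ and $rT_j(v/r)$, $j=1,2$, all of which are $O(r)$. The contribution of the smoothing parameters to $\phi$ is at most $\omega_k$. Since $\sqrt2-a\ge\sqrt2-1$, equation (4) gives the first estimate. It follows that $|\bar Z|-\sqrt2\,\bar v$ changes by $O(\Delta^k)$, and (5) gives the second. □

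We follow the error in two norms:
$$E_k=\|u^k\|_\infty+\omega_k,\qquad e_k=\|u^k\|_q+\omega_k .$$
Let $\bar E_k$ and $\bar e_k$ be the same quantities at $\bar z^k$. The splitting of indices in part (b) below is the standard device of [10,11].

**Lemma 4.** *Under Assumption 1:*

*(a) $\bar E_k+E_{k+1}\le CE_k$, $\ \bar e_k+e_{k+1}\le Ce_k$, and $\Delta^k\le Ce_k$ for every index;*

*(b) $e_{k+1}\le CE_k\,(e_k/t+t^{\alpha/q})$ for $0<t\le1$;*

*(c) $E_{k+1}\le CE_k^2/r_{\min}$, where $r_{\min}=\min\{1,\min_ir_i\}$.*

**Proof of Lemma 4.** Put $\chi=|\hat Z-\hat Z^*|$, so that $\chi\le\min\{2,\sqrt2\,|Z-Z^*|/r\}$. By (2) and (4),
$$(J\bar u)_i=\langle\hat Z,Z^*\rangle-|Z^*|+\frac{\varepsilon_k+\varepsilon_{k+1}}{2|Z|}=-\frac{r\chi^2}{\sqrt2}+\frac{\varepsilon_k+\varepsilon_{k+1}}{2|Z|}. \tag{6}$$
Both terms on the right are at most $\chi|Z-Z^*|$ in absolute value. For the second term, note that $\omega_k/|Z|\le\chi$ and $\omega_k\le|Z-Z^*|$. Since $|Z-Z^*|\le|u_i|+Ce_k\le CE_k$, we get
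$$|(J\bar u)_i|\le C\min\{1,E_k/r_i\}\,(|u_i|+e_k). \tag{7}$$

Lemma 1 and $\omega_{k+1}\le\omega_k^2$ now give the asserted bounds for $\bar e_k$ and $\bar E_k$. For (b), bound (7) by $CE_k$ on $\{r_i\le t\}$ and use Assumption 1(c); on the other indices use $E_k/r_i\le E_k/t$.

For $p=2$ we have $u^+=\bar u-J^{-1}F(\bar x,\varepsilon_{k+1})$ and $|F_i(\bar x,\varepsilon_{k+1})|\le3|\bar Z-Z^*|$. Hence $e_{k+1}\le C\bar e_k$ and $E_{k+1}\le C\bar E_k$. The bound on $\Delta^k$ follows from (2) and Assumption 1(b). □

The next lemma will transfer the lower bound to the algorithm of [7].

**Lemma 5.** *Let Assumption 1 hold and $p=2$. There is $\delta_1>0$, depending only on the constants in Assumption 1, such that $E_k\le\delta_1$ and $\omega_k\le\delta_1\|u^k\|_2$ imply $\|M(z^{k+1})\|\le\frac34\|M(z^k)\|$.*

**Proof of Lemma 5.** Write $U=\|u^k\|_2$ and $F^k=F(x^k,\varepsilon_k)$. For small $\delta_1$, Lemma 1 gives $U\le C\|F^k\|_2$, and Lemma 4 gives $\Delta^k\le CU$. Put $t=\sqrt{\delta_1}$.

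If $r_i\le t$, Lemmas 2(a) and 3 give $|F_i^{k+1}|\le\frac23|F_i^k|+CU$.

If $r_i>t$, put $h=x^{k+1}-\bar x^k$ and write
$$F^{k+1}=F(\bar x^k+h,\varepsilon_{k+1})-F(\bar x^k,\varepsilon_{k+1})-Jh .$$
On the segment from $\bar z^k$ to $z^{k+1}$, and at $z^k$, we have $|\hat Z-\hat Z^*|\le CE_k/t$. Hence $|F_i^{k+1}|\le C(E_k/t)(|h_i|+|(Kh)_i|)$. Also $\|h\|_2\le CU$ by (7) and Lemma 1.

Together these estimates give
$$\|F^{k+1}\|_2\le\left(\tfrac23+Ct^{\alpha/2}+Ct\right)\|F^k\|_2\le\tfrac34\|F^k\|_2$$
for small $\delta_1$. Finally, $\|M(z^k)\|^2=\varepsilon_k^2+2n\|F^k\|_2^2$ and $\varepsilon_{k+1}\le\frac34\varepsilon_k$. □

## 4. Convergence Properties

### 4.1. The Upper Bound

We first estimate the time needed to pass from one scale to the next.

**Lemma 6.** *Let Assumption 1 hold and $1<\lambda'<\lambda$. There are $\delta'\in(0,e^{-1})$ and $\ell'$, depending only on $\lambda'$ and the constants in Assumption 1, with the following property. If $E_k\le E\le\delta'$, then for some $\ell\le\log_\nu\ln(1/E)+\ell'$,*
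$$E_{k+\ell}\le E^{\lambda'}\qquad\text{and}\qquad E_j\le E^{1/2}\quad(k\le j\le k+\ell).$$

**Proof of Lemma 6.** In this proof, constants may depend on $\lambda'$. Choose $\xi\in(0,1)$ with $\lambda''=1+(1-\xi)\alpha/q>\lambda'$, and put $\ell_1=\lceil(\lambda''-1)/\xi\rceil$.

During the first $\ell_1$ iterations, $E_j\le CE$. Lemma 4(b) with $t=E^{1-\xi}$ gives
$$e_{j+1}\le C(E^\xi e_j+E^{\lambda''}).$$
Hence $e_{k'}\le CE^{\lambda''}$ at $k'=k+\ell_1$.

Now take $\ell_2=\lceil\log_\nu(\lambda\ln(1/E))\rceil+j_0$ further iterations. By Lemma 4(a), the errors grow during them by at most $C^{\ell_2}$, which is bounded by a power of $\ln(1/E)$. So throughout these iterations and for every index,
$$E_j\le(\ln(1/E))^CE,\qquad (C_2+1)\Delta^j\le D:=(\ln(1/E))^CE^{\lambda''}.$$

Fix an index and put $y_j=|v^{k'+j}-r|/r$. Lemmas 2 and 3 give $y_{j+1}\le\psi(y_j)+D/r$. There are two cases.

- If $y_j\le8D/r$ for some $j\le\ell_2$, this bound persists up to $\ell_2$, since $\psi(y)\le\frac34y$.
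- Otherwise $y_{j+1}\le\frac87\psi(y_j)$ for all $j<\ell_2$. Lemma 2(c) then gives $ry_{\ell_2}\le ry_0E^\lambda\le CE^\lambda$.

By (2), $E_{k'+\ell_2}\le C(D+E^\lambda)$. Both conclusions follow when $E$ is small. □

**Theorem 1.** *Let Assumption 1 hold. There is $\delta>0$, and for each $\eta>0$ there is $C_\eta$, depending only on the constants in Assumption 1 and not on $n$, with the following property. If $\|x^0-x^*\|_\infty+\sqrt{\varepsilon_0}\le\delta$ and $0<\tau\le1/16$, then Algorithm 1 satisfies $\|x^k-x^*\|_\infty\le\tau$ for all*
$$k\ge(1+\eta)\,\Phi_p(\min\{n,1/\tau\})+C_\eta\ln\ln(1/\tau).$$

**Proof of Theorem 1.** Let $\delta$ be the radius in Lemma 6 for the exponent $(1+\lambda)/2$. Choose $\lambda'<\lambda$ with $\ln\lambda\le(1+\eta)\ln\lambda'$, and let $\delta'$ be its radius. By repeated use of Lemma 6, $E_k\le\delta'$ after a number of iterations bounded in terms of $\eta$.

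From there, apply Lemma 6 with $E=(\delta')^{(\lambda')^j}$ for $j=0,1,\dots$. Stage $j$ takes at most $j\ln\lambda'/\ln\nu+C_\eta$ iterations. After $N$ stages, all later errors satisfy $E_k\le\exp(-(\lambda')^N/2)$. For $X\ge3$, take $N=\lceil\ln(2\ln X)/\ln\lambda'\rceil$ and sum the lengths of the stages. This gives
$$E_k\le1/X\quad\text{for all }k\ge(1+\eta)\Phi_p(X)+C_\eta(1+\ln\ln X). \tag{8}$$

If $n\ge1/\tau$, take $X=1/\tau$.

Otherwise, Assumption 1(c) gives $r_{\min}\ge\min\{1,(\Gamma n)^{-1/\alpha}\}$. Take $X=3C/r_{\min}$, with $C\ge1$ from Lemma 4(c). Then $\ln\ln X\le\ln\ln n+O(1)$. From the time given by (8), the quantity $CE_k/r_{\min}$ is at most $1/3$ and is bounded by the square of its previous value at each further step. So $O(\ln\ln(1/\tau))$ more iterations suffice. □

### 4.2. The Lower Bound

An index that starts away from its solution and is only slightly disturbed converges no faster than the scalar model. Put $I_1=(-\infty,\frac12]$ and $I_2=[2,\infty)$.

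**Lemma 7.** *There are absolute constants $\mu,c_1\in(0,1)$ with the following property. Suppose that an index satisfies*
$$v^k/r\in I_p\qquad\text{and}\qquad\Delta^{k+\ell}\le r\mu^{\nu^\ell}\quad\text{for all }\ell\ge0. \tag{9}$$
*Put $\beta_\ell=\min\{1,|v^{k+\ell}/r-1|\}$ and $C_1=\frac87C_0$. Then:*

*(a) $\beta_\ell\ge c_1^{\nu^\ell}$, $\ \beta_{\ell+1}\le\min\{\beta_\ell,C_1\beta_\ell^\nu\}$, and $\beta_\ell\le\exp(-\nu^{\ell-j_0})$ for $\ell\ge j_0$;*

*(b) $(-1)^pu^{k+\ell}\ge r\beta_\ell/2$, and $|u^{k+\ell}|\le Cr\beta_\ell$ for $\ell\ge1$;*

*(c) $-\bar u^{k+\ell}\asymp r\beta_\ell^2$.*

**Proof of Lemma 7.** Put $t_\ell=v^{k+\ell}/r$, $c_1=c_0/4$ and $\mu=c_0c_1^3/(8C_2+8)$. We show by induction that $(-1)^p(t_\ell-1)>0$ and $\frac{c_0}2\beta_\ell\ge c_1^{\nu^\ell}$. Both hold for $\ell=0$.

If they hold for $\ell$, then (9) gives
$$(C_2+1)\Delta^{k+\ell}\le\tfrac18c_0\,r\beta_\ell^3. \tag{10}$$
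By Lemmas 2(b) and 3,
$$t_{\ell+1}-1=(1+\vartheta)(T_p(t_\ell)-1),\qquad|\vartheta|\le\tfrac18 .$$
Lemma 2(a) shows that the sign is preserved. Lemma 2(b) gives $\frac{c_0}2\beta_{\ell+1}\ge(\frac{c_0}2\beta_\ell)^\nu$, which closes the induction.

The same identity gives $|t_{\ell+1}-1|\le\frac87\psi(|t_\ell-1|)$. This and Lemma 2(c) prove (a). Parts (b) and (c) follow from (10), Lemmas 2 and 3, and $u=(v-r)-(g-g^*)$. □

**Theorem 2.** *Fix $p\in\{1,2\}$, $q\in[1,2]$ and $\alpha,\delta>0$. There is $\bar\varepsilon>0$ such that the following holds for each $\varepsilon_0\in[0,\bar\varepsilon]$. For every sufficiently small $\tau$, there are a problem of dimension $n\le2\tau^{-\alpha}$ satisfying Assumption 1 with $\sigma=\frac12$, $\Lambda=\frac14$, $\Gamma=2$, and a start with $E_0\le\delta$, such that*
$$\|x^k-x^*\|_\infty>\tau\qquad\text{for all }k\le(1-o(1))\,\Phi_p(1/\tau),$$
*where $o(1)$ refers to $\tau\to0$. For $p=2$, each of these iterations satisfies $\|M(z^{k+1})\|\le\frac34\|M(z^k)\|$. Hence the algorithm of [7], with $\varrho=2$ and $c\ge\frac34$, produces the same iterates.*

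**Proof of Theorem 2.** *The problem.* We shall choose scales $r_1>r_2>\cdots$ with $r_{j+1}\le r_j^\lambda$. The first scale $r_1$ is a sufficiently small constant, independent of $\tau$. Let $m_j$ be the largest integer power of two not exceeding $r_j^\alpha$.

Given $N$, put $n=1/m_N$. Take disjoint blocks of indices $B_1,\dots,B_N$ with $|B_j|=nm_j$, and let $B_0$ contain the remaining indices. Set $x^*=s^*=r_j$ on $B_j$ and $x^*=s^*=1$ on $B_0$, so that $g^*=0$. Define
$$(Ku)_i=\frac{m_j^{1/q}}{4|B_j|}\sum_{i'\in B_j}u_{i'}\qquad(i\in B_{j+1},\ 1\le j<N),$$
and let the other rows of $K$ vanish. Put $A=I+2K$, $d=s^*-Ax^*$ and $w=x^*s^*$.

Hölder's inequality gives $\|Ku\|_\infty\le\frac14\|u\|_q$, and hence $\sigma=\frac12$ is admissible. For small $r_1$, the numbers $r_j^\alpha$ decrease at least by a factor two, which gives $\Gamma=2$.

Take $x^0=x^*$ outside $B_1$. On $B_1$, take $x^0=r_1/2$ if $p=1$ and $x^0=2r_1$ if $p=2$. Put $\bar\varepsilon=r_1^{4+2\alpha}$, so that $E_0\le2r_1$.

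By (4) and (5), the iterates are constant on blocks. Their values on $B_j$ depend only on $r_1,\dots,r_j$, and not on $N$. We may therefore choose the scales successively.

*The induction.* We construct times $k_j$ such that
$$B_j\text{ satisfies (9) with }k=k_j,\qquad\omega_{k_j}\le r_j^{2+\alpha}. \tag{11}$$
The second condition implies
$$\omega_{k_j+\ell}\le r_j^{1+\alpha}\,r_j^{\nu^\ell}\qquad(\ell\ge0). \tag{12}$$
On $B_1$ we have $\Delta^k=\omega_k$, so (11) holds with $k_1=0$.

Assume (11) for $j$, and let $\beta_\ell$ be the relative errors of $B_j$ from Lemma 7. Put
$$L_j=\ln\frac1{r_j},\qquad l_j=\Big\lfloor\log_\nu\frac{L_j}{\ln L_j}\Big\rfloor,\qquad\beta=\beta_{l_j},\qquad S=\tfrac14m_j^{1/q}r_j,$$
and define
$$r_{j+1}=S\beta^{\nu-1/2},\qquad k_{j+1}=k_j+l_j+1 .$$
Lemma 7(a) gives $\ln(1/\beta)\asymp L_j/\ln L_j$. Since $r_j^\lambda/8\le S\le r_j^\lambda/4$,
$$\lambda L_j\le L_{j+1}\le\lambda L_j+CL_j/\ln L_j. \tag{13}$$
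In the rest of the induction, $o(\cdot)$ refers to $r_1\to0$, uniformly in $j$. Thus $\beta=o(1)$. Since $\nu^{l_j}$ is large, (12) and (13) give $\omega_{k_j+l_j}\le r_{j+1}^{2+\alpha}$, and hence the second part of (11) for $j+1$.

Consider $B_{j+1}$ during iteration $k_j+l_j$. Its value of $g$ is $S/r_j$ times the error $u$ on $B_j$. Lemma 7 therefore gives
$$(-1)^pg\ge S\beta/2,\qquad-\bar g\asymp S\beta^2,\qquad|g^+|\le CS\beta^\nu=o(r_{j+1}).$$
Also $0\le\phi\le2r_{j+1}^2/|g|=o(r_{j+1})$.

- If $p=1$, equation (4) gives $|v^+|=o(r_{j+1})$.
- If $p=2$, then $b\bar g<0$, so (4) gives $\bar v\le o(r_{j+1})$. By (5), $(\sqrt2-a)v^+\ge|\bar g|-o(r_{j+1})$. Since $|\bar g|/r_{j+1}\asymp\beta^{-1/2}$ is large, $v^+\ge2r_{j+1}$.

In both cases $v^{k_{j+1}}/r_{j+1}\in I_p$.

It remains to bound the later disturbances. Lemma 7(a) gives $\beta_{l_j+1+\ell}\le(C_1\beta)^{\nu^{\ell+1}}$. Hence, on $B_{j+1}$,
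$$\frac{\Delta^{k_{j+1}+\ell}}{r_{j+1}}\le\frac{C(C_1\beta)^{\nu^{\ell+1}}}{\beta^{\nu-1/2}}+r_{j+1}^{\nu^\ell}\le(C\beta^{1/2})^{\nu^\ell}+r_{j+1}^{\nu^\ell}\le\mu^{\nu^\ell}.$$
This completes the induction.

*The count.* Given $\tau$, choose $N$ with $r_{N+1}\le\tau<r_N$. Then $n\le2\tau^{-\alpha}$. For $j<N$ and $k_j\le k<k_{j+1}$, Lemma 7 applied to $B_j$ gives
$$\|u^k\|_\infty\ge r_j\beta_{l_j}/2\ge r_{j+1}>\tau .$$
So the error exceeds $\tau$ for all $k<k_N$.

By (13), $\ln L_j\sim j\ln\lambda$ as $j\to\infty$. Hence $\ln\ln(1/\tau)\sim N\ln\lambda$, and
$$k_N=\sum_{j<N}(l_j+1)\sim\frac{N^2\ln\lambda}{2\ln\nu}\sim\Phi_p(1/\tau).$$

*The line search.* For $k=k_j+\ell<k_{j+1}$, the block $B_j$ gives $\|u^k\|_2\ge\frac14r_j^{1+\alpha/2}c_1^{\nu^\ell}$. If $r_1\le c_1$, then (12) yields $\omega_k\le4r_1^{\alpha/2}\|u^k\|_2$. Repeated use of Lemma 6 gives $E_k\le(2r_1)^{1/2}$ for all $k$. Lemma 5 therefore applies when $r_1$ is small. □

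Inverting the two bounds gives the uniform rate.

**Corollary 1.** *Consider all problems satisfying Assumption 1 with fixed $q,\alpha$ and $\sigma=\frac12$, $\Lambda=\frac14$, $\Gamma=2$, and all starts with $E_0\le\delta$, where $\delta$ is from Theorem 1. The supremum of $\|x^k-x^*\|_\infty$ for Algorithm 1 over this family is*
$$\exp\left(-\exp\left((1+o(1))\sqrt{2k\ln(p+1)\ln\lambda}\right)\right)\qquad(k\to\infty).$$
*In particular, no R-order greater than one holds uniformly on the family.*

## 5. A Random Example

The problem in Theorem 2 was designed to be slow. For Newton's method, the cascade also occurs with random data. As in Example 1 of [7], we generate the weights as products of uniform random variables.

**Example 1.** Fix $\kappa\in(0,1)$ and let $A=I-\frac\kappa n\mathbf 1\mathbf 1^T$. Draw all $x_i^*$ and $s_i^*$ independently and uniformly from $(0,1)$. Put $w=x^*s^*$ and $d=s^*-Ax^*$.

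**Theorem 3.** *Apply Algorithm 1 to Example 1 with $p=1$, $\varepsilon_0=0$ and $x^0=0$. Let $k(n)$ be the first $k$ with $\|x^k-x^*\|_\infty\le1/n$. Then*
$$\frac{k(n)}{(\ln\ln n)^2}\longrightarrow\frac1{2\ln2\,\ln3}\qquad\text{in probability as }n\to\infty .$$

**Proof of Theorem 3.** Assumption 1(a),(b) holds with $\sigma=1-\kappa$, $q=1$ and $\Lambda=\kappa/2$. We use Daniels' theorem [13]: if $H_n$ is the empirical distribution function of an independent sample from a continuous distribution $H$, then $P(\sup H_n/H\ge y)=1/y$ for $y\ge1$. Since $P(r_i\le t)\le2t^2$, Assumption 1(c) holds with $\alpha=2$ and $\Gamma=2y$, with probability at least $1-1/y$. Thus $\lambda=3$.

*Upper bound.* We use the classical monotone Newton argument [14, Section 13.3]. Here $J=\operatorname{diag}(\sqrt2-a)(I-P)$, where $P\ge0$ has row sums at most $\kappa$. Hence $J^{-1}\ge\operatorname{diag}(\sqrt2-a)^{-1}\ge I/(1+\sqrt2)$ entrywise. By (6),
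$$-u^{k+1}\ge\tfrac14\,r(\chi^k)^2\ge0, \tag{14}$$
and also $u^0\le0$.

Moreover, $F(x^k,0)\le0$. This is immediate for $k=0$ and follows from concavity for $k\ge1$. Thus
$$u^k+\tfrac13|F(x^k,0)|\le u^{k+1}\le0 .$$
By Lemma 1, $\|u^k\|_1$ decreases at a linear rate depending only on $\kappa$. Lemmas 2–4 give
$$\|v^{k+1}-r\|_\infty\le\tfrac34\|v^k-r\|_\infty+C\|u^k\|_1 .$$
So $E_k\le\delta$ after a number of iterations depending only on $\kappa$ and $y$. Theorem 1 gives the upper bound, since $y$ is arbitrary.

*Lower bound.* Equation (4) says that $\sqrt2\,v^+=\langle\hat Z,Z^+\rangle$. Divide by $|Z^+|$ and use $\sqrt2\,\hat Z_1^*=1$, where subscripts on $\hat Z$ denote its four coordinates. We get
$$|\hat Z-\hat Z^+|^2=2\sqrt2\,(\hat Z_1^*-\hat Z_1^+)\le2\sqrt2\,\chi^{k+1}.$$
The triangle inequality and $\chi^{k+1}\le2$ then give, for every index,
$$\chi^{k+1}\ge(\chi^k)^2/10. \tag{15}$$

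For $t\le\frac12$, let $S_t=\{i:x_i^*,s_i^*\in[t,2t]\}$. Suppose that $\|u^k\|_1\ge2t/\kappa$. Then $g-g^*=\frac\kappa2\|u^k\|_1\ge t$. On $S_t$ we have $t\le\sqrt w\le r\le2t$ and $\hat Z_3^*\ge\frac13$. Hence
$$\chi^k\ge\hat Z_2\hat Z_3^*-\hat Z_3\hat Z_2^*=\hat Z_3\hat Z_3^*\,\frac{g-g^*}{\sqrt w}\ge\frac16\Big(\frac13-\chi^k\Big),$$
so $\chi^k\ge1/21$ on $S_t$. If also $|S_t|\ge nt^2/2$, then (14) and (15) give
$$\|u^{k+\ell+1}\|_1\ge t^3\exp(-11\cdot2^\ell)\qquad(\ell\ge0). \tag{16}$$

Fix $\eta>0$ and a small $t_0=t_0(\eta,\kappa)$, and put $t_{j+1}=t_j^{3+\eta}$. Let $N$ be the last index with $t_N\ge n^{-1/3}$, so that $N=\ln\ln n/\ln(3+\eta)+O(1)$. By Chebyshev's inequality, with probability tending to one, $\|u^0\|_1\ge2t_0/\kappa$ and $|S_{t_j}|\ge nt_j^2/2$ for all $j\le N$.

Let $\ell_j\ge0$ be the largest integer with
$$11\cdot2^{\ell_j}\le\eta\ln(1/t_j)-\ln(2/\kappa).$$
Then $\ell_j=j\log_2(3+\eta)+O(1)$. By (16), a bound $\|u^k\|_1\ge2t_j/\kappa$ implies $\|u^{k+\ell_j+1}\|_1\ge2t_{j+1}/\kappa$. Since $\|u^k\|_1$ is nonincreasing and $2t_N/\kappa>1/n$,
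$$k(n)\ge\sum_{j<N}\ell_j=\frac{(\ln\ln n)^2}{2\ln2\,\ln(3+\eta)}-O(\ln\ln n).$$
Letting $\eta\to0$ completes the proof. □

## 6. Conclusions

Under Assumption 1, the quadratic and cubic orders of the unit-step methods are not uniform in the dimension. They are replaced by a squared log-log iteration count with an explicit sharp constant. The second linear solve multiplies the worst-case number of Jacobians by $\ln2/\ln3$ asymptotically, but it does not remove the square.

The upper bound is local and concerns unit steps. The lower bound for the two-step method is a worst-case result, and whether that method needs $(\ln\ln n)^2$ iterations on Example 1 remains open. Our assumptions also exclude the test problems of [7], which have $n/2$ free variables. All results are asymptotic, and we make no claim about iteration counts at the dimensions tested there.
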